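\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\algtext*{EndIf}
\algtext*{EndFor}
\algtext*{EndWhile}
\algtext*{EndFunction}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\newcommand{\Enq}{\mathit{Enqueue}}
\newcommand{\Deq}{\mathit{Dequeue}}
\newcommand{\Take}{\mathit{Take}}
\newcommand{\op}{\mathit{op}}
\newcommand{\ts}{\mathit{ts}}

\title{A Short Proof for Relaxed Queues\\in Failure-Free Asynchronous Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Baldwin, Hausman, Bakr, and Talmage showed that $n$ failure-free asynchronous processes can implement a linearizable, fully replicated $k$-Out-of-Order queue in which every operation takes at most one message round trip. When $k\ge n$ and the queue is heavily loaded, only one in every $\lfloor k/n\rfloor$ $\Deq$ instances at each process has to wait at all. We give a short, self-contained proof of this result. We first replicate a FIFO queue that hands out values in batches, by having all processes read one table row by row. We then put a private buffer in front of that queue at each process. A single sequential invariant yields both correctness and the amortized bound. The same invariant verifies the original algorithm, after a correction to its labeling rule that we show to be necessary.

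\textbf{Keywords:} Distributed Data Structures, Asynchronous Algorithms, Relaxed Data Types
\end{abstract}

\section{Introduction}

A shared queue lets programs on different machines pass work to one another without handling messages themselves. The price is delay: before a process can return the oldest value, it must make sure that no other process returns it too. \emph{Relaxation} lowers this price. If a $\Deq$ may return any of the $k$ oldest values, then processes can divide those values among themselves in advance and serve most requests locally.

Baldwin, Hausman, Bakr, and Talmage \cite{BHBT25} carried this idea over to asynchronous systems without failures. Let $d$ be the largest message delay, and let local computation be free. Their main result is a linearizable, fully replicated $k$-Out-of-Order queue for $n$ processes in which every operation returns within $2d$. Moreover, if $k\ge n$, then the $m$ $\Deq$ instances of a heavily-loaded run take total time at most
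\[
  \left(\frac{m-n}{\lfloor k/n\rfloor}+n\right)2d .
\]
Their proof, the only one we know, treats ordering and relaxation together. It uses vector clocks and confirmation lists to order operations, inserts the fast $\Deq$ instances into that order one by one, and shows by induction that all replicas assign values to the same owners.

We prove the same result, in the same model and with the same time bounds, in two independent steps. First, we implement a FIFO queue from which a process can take several values at once (Theorem~\ref{thm:fifo}). Each process writes its operations down its own column of a table, and everyone executes the table row by row. A missing operation is a visible hole in the table, so there is nothing to prove about whether an earlier operation might still arrive.

Second, each process serves $\Deq$ from a private buffer, which it refills with one batch when it is empty (Theorems~\ref{thm:relaxed} and~\ref{thm:cost}). A fast $\Deq$ is linearized when it happens. It is legal because the only values older than the head of a buffer lie in the other $n-1$ buffers. This step never looks at a message or a timestamp, and it needs no agreement about owners.

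Our algorithm differs from that of \cite{BHBT25}, whose printed pseudocode can return a value twice. Section~\ref{sec:original}, which the main proof does not use, exhibits such a run and shows that our second step also verifies their algorithm once it is corrected.

\subsection{Related Work}

Linearizability is due to Herlihy and Wing \cite{HW90}. Relaxed data types were introduced by Afek et al.\ \cite{AKY10} and formalized by Henzinger et al.\ \cite{HKPSS13}. The split into fast and slow $\Deq$ instances, with $\lfloor k/n\rfloor$ values reserved for each process, comes from Talmage and Welch \cite{TW14}, who worked with known bounds on message delay. Wade and Talmage \cite{WT20} showed that this scheme does not need a copy of every value at every process. Our buffers are these reserved values. Buffering and batching are also familiar from relaxed structures in shared memory (e.g.\ \cite{WSD21}).

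Executing a common sequence of operations at every replica goes back to Lamport \cite{Lamport78}. The way we build that sequence is not new either. Mencius \cite{MJM08} gives out positions in round-robin order and lets idle processes skip their turns. In each round of AllConcur \cite{PHG17}, every process broadcasts one possibly empty message, at the latest on hearing from another. Algorithm~\ref{alg:fifo} is the failure-free core of these protocols, and we prove what we need about it from scratch. Our contribution is the decomposition and the resulting proof.

\section{Model and Definitions}

\subsection{Asynchronous System Model}

We use the model of \cite{BHBT25}. Processes $p_0,\dots,p_{n-1}$ have no access to time and never fail. Each runs an atomic handler when its user invokes an operation or a message arrives. A user has at most one invocation pending. Every message, including one that a process sends to itself, is delivered exactly once after a finite delay. That model also has FIFO channels, which we use only in Section~\ref{sec:original}.

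We view a run as one sequence of events, ordered consistently with real time, with each process's own order, and with sends preceding receipts. The \emph{cost} of an operation instance is the time from its invocation to its response. Local computation is not charged, and $d$ is the supremum of the message delays in the run.

\subsection{Data Type Definitions}

Arguments of $\Enq$ are assumed distinct. In a sequence of instances, a value is \emph{unmatched} if it has been enqueued and no $\Deq$ has returned it. Values are ordered, oldest first, by the positions of their $\Enq$ instances.

\begin{definition}
A sequence of instances is legal for a \emph{$k$-Out-of-Order queue}, $k\ge1$, if each $\Deq$ either returns one of the $k$ oldest values unmatched just before it, or returns $\bot$ when fewer than $k$ values are unmatched. The case $k=1$ is the FIFO queue.
\end{definition}

\begin{definition}
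A \emph{batch queue} holds a list $Q$, initially empty. $\Enq(x)$ appends $x$ to $Q$, and $\Take(b)$ removes and returns the first $\min\{b,|Q|\}$ values of $Q$.
\end{definition}

An implementation is \emph{linearizable} if the instances of every run can be arranged in a legal sequence in which $\op$ precedes $\op'$ whenever $\op$ returns before $\op'$ is invoked. We always obtain this sequence from \emph{points}. The point of an instance is an event between its invocation and its response, inclusive. Sorting instances by their points satisfies the ordering condition however ties are broken, so only legality remains to be checked.

An implementation is \emph{fully replicated} if all processes run the same code, with no coordinator, and each keeps a copy of the whole queue to which it eventually applies every instance.

\begin{definition}\label{def:heavy}
At any event, let $E$ be the number of $\Enq$ instances invoked so far and $D$ the number of $\Deq$ instances that have returned so far. A run is \emph{heavily loaded} if $E-D\ge k$ whenever a $\Deq$ is pending.
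\end{definition}

In \cite{BHBT25}, a heavily-loaded run opens with $k$ $\Enq$ instances, and every later prefix has at least $k$ more $\Enq$ than $\Deq$ instances. Such a run satisfies Definition~\ref{def:heavy}, whether prefixes are taken in real time or in some linearization. If $D=0$, the opening instances give $E\ge k$. If $D>0$, take the shortest prefix containing all instances that have returned. It contains only instances already invoked, so its surplus of $\Enq$ instances, which is at least $k$, is at most $E-D$.

\section{Asynchronous FIFO Queue Algorithm}

\subsection{Description}

Picture a table with rows $1,2,\dots$ and one column per process. Process $p_i$ fills column $i$ from the top, and it \emph{writes} a cell by sending the cell's content to everyone. On an invocation, it writes the operation in its next free cell. On hearing of a row that it has not yet reached, it catches up by writing $\mathit{skip}$. Every process executes complete rows in order, each from left to right, on its own copy of a batch queue.

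We also allow a process to write a \emph{notice} in its next free cell at any time. In this section, notices are treated exactly like $\mathit{skip}$.

\subsection{Pseudocode}

Algorithm~\ref{alg:fifo} gives the code. Initially, $\mathit{written}=\mathit{done}=0$, and the local table $T$ and list $Q$ are empty.

\begin{algorithm}[ht]
\caption{Batch queue, code for $p_i$}\label{alg:fifo}
\begin{algorithmic}[1]
\Function{Write}{$e$}
  \State $\mathit{written}\gets\mathit{written}+1$
  \State send $(\mathit{written},e)$ to all processes, including $p_i$
\EndFunction
\Function{Invoke}{$\op$} \Comment{$\op$ is $\Enq(x)$ or $\Take(b)$}
  \State \Call{Write}{$\op$}
\EndFunction
\Function{Receive}{$r,e$} from $p_j$
  \State $T[r,j]\gets e$
  \While{$\mathit{written}<r$} \Call{Write}{$\mathit{skip}$}\label{line:skip}
  \EndWhile
  \While{all $n$ cells in row $\mathit{done}+1$ of $T$ are filled}
    \State $\mathit{done}\gets\mathit{done}+1$
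    \For{$h=0,\dots,n-1$}
      \If{$T[\mathit{done},h]$ is an operation}
        \State apply it to $Q$, and if $h=i$, respond with the result
      \EndIf
    \EndFor
  \EndWhile
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

\begin{lemma}\label{lem:progress}
If a cell in row $r$ is written at time $t$, then every process eventually executes rows $1,\dots,r$, and does so by time $t+2d$.
\end{lemma}

\begin{proof}
Every process receives the cell, by time $t+d$. After line~\ref{line:skip}, it has written its own cells in rows $1,\dots,r$. All these cells reach all processes, by time $t+2d$.
\end{proof}

\begin{construction}\label{con:fifo}
A row \emph{closes} at the event in which the last of its $n$ cells is written. The point of an instance is the closing of its row. Ties are broken by column.
\end{construction}

\begin{theorem}\label{thm:fifo}
Algorithm~\ref{alg:fifo} is a fully replicated batch queue, linearized by the points of Construction~\ref{con:fifo}, in which every instance returns within $2d$.
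\end{theorem}

\begin{proof}
By Lemma~\ref{lem:progress}, every process applies every instance within $2d$ of its invocation, and the invoker responds when it does so. The row of an instance cannot close before the instance is invoked, and it has closed by the time the invoker executes it. So the points are valid. Columns are filled from the top, so rows close in order, and sorting by points lists the instances row by row, from left to right. Each cell is written only once, so every process applies exactly this sequence to its copy of $Q$. The responses are therefore legal.
\end{proof}

Using $\Take(1)$ as $\Deq$, with an empty result read as $\bot$, gives a FIFO queue.

\subsection{Complexity}

Each operation costs at most $2d$. Each row takes $n^2$ messages, and no row is started unless it holds an operation or a notice. In \cite{BHBT25}, a $\Deq$ also takes $\Theta(n^2)$ messages, but an $\Enq$ takes only $2n$. The theorems there, like ours, bound time and not the number of messages.

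\section{Asynchronous Out-of-Order Queues}

\subsection{Description}

Fix an integer batch size $b\ge1$ with
\begin{equation}\label{eq:b}
  (n-1)(b-1)<k .
\end{equation}
Write $\ell=\lfloor k/n\rfloor$. Since $(n-1)\ell<k$, every $b$ from $1$ to $\ell+1$ qualifies.

The processes share one batch queue, and each has a private list $B$, its \emph{buffer}, initially empty. A $\Deq$ that finds the buffer nonempty is \emph{fast} and returns its head immediately. Any other $\Deq$ is \emph{slow} and first refills the buffer with $\Take(b)$.

\subsection{Algorithm}

\begin{algorithm}[ht]
\caption{$k$-Out-of-Order queue, code for $p_i$}\label{alg:relaxed}
\begin{algorithmic}[1]
\Function{Enqueue}{$x$}
  \State perform $\Enq(x)$ on the batch queue, then \Return
\EndFunction
\Function{Dequeue}{}
  \If{$B$ is empty} $B\gets\Take(b)$ \Comment{Slow: waits for the batch queue}
  \EndIf
  \If{$B$ is empty} \Return $\bot$
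  \EndIf
  \State remove the first value $x$ from $B$
  \If{this instance is fast} \Call{Write}{$\mathit{gone}(x)$} \Comment{A notice; no waiting}
  \EndIf
  \State \Return $x$
\EndFunction
\end{algorithmic}
\end{algorithm}

The notices in Algorithm~\ref{alg:relaxed} serve only to keep the relaxed queue fully replicated. Each process maintains a list $L$ as it executes the table. For $\Enq(x)$ it appends $x$, for a $\Take$ it deletes the first value of the batch (if any), and for $\mathit{gone}(x)$ it deletes $x$. Such a notice lies below the $\Take$ that fetched $x$, so it is executed after $x$ was appended. Neither $L$ nor the notices are used to compute a response.

\subsection{Correctness}

The next construction and lemma apply to any batch queue that is linearized by points.

\begin{construction}\label{con:relaxed}
An $\Enq$ or slow $\Deq$ inherits the point of its call to the batch queue. The point of a fast $\Deq$ is its invocation. Let $\pi$ list all instances by their points, breaking ties so as to keep the order of the batch queue's linearization.
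\end{construction}

For a prefix $\rho$ of $\pi$, we define three things.
\begin{itemize}
\item $U$ is the list of values unmatched in $\rho$, oldest first.
\item $Q$ is the state of the batch queue after the calls made by the instances in $\rho$.
\item $B_j$ is $p_j$'s buffer at the end of its last instance in $\rho$, and is empty if there is none.
\end{itemize}
The instances of $p_j$ appear in $\pi$ in the order it ran them, and only they change its buffer. So $p_j$'s next instance starts with buffer $B_j$. Likewise, the next call to the batch queue gets the response determined by $Q$. We may therefore analyze $\pi$ as a sequential execution.

\begin{lemma}\label{lem:buffers}
The sequence $\pi$ is legal for a $k$-Out-of-Order queue. After each prefix, $|B_j|\le b-1$ for all $j$, and
\begin{equation}\label{eq:inv}
  U \text{ is an interleaving of } B_0,\dots,B_{n-1}, \text{ followed by } Q. \tag{$*$}
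\end{equation}
\end{lemma}

\begin{proof}
We use induction on the prefix. Initially all the lists are empty. An $\Enq$ appends the same value to $U$ and $Q$.

Consider a $\Deq$ at $p_i$. If it is slow, it first moves up to $b$ values from the front of $Q$ into the empty buffer $B_i$. This leaves $U$ unchanged and preserves \eqref{eq:inv}. Now, whether the instance is fast or slow, $|B_i|\le b$, and by \eqref{eq:b} the other buffers hold fewer than $k$ values in total.
\begin{itemize}
\item If $B_i$ is nonempty, the instance returns its head. By \eqref{eq:inv}, every older unmatched value is in another buffer, so the head is among the $k$ oldest. Deleting it from $U$ and $B_i$ preserves \eqref{eq:inv} and leaves $|B_i|\le b-1$.
\item If $B_i$ is empty, the instance returns $\bot$. Its $\Take$ found $Q$ empty, so by \eqref{eq:inv} every unmatched value is in another buffer. Hence $|U|<k$.\qedhere
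\end{itemize}
\end{proof}

\begin{theorem}\label{thm:relaxed}
For all $n,k\ge1$ and every $b$ satisfying \eqref{eq:b}, Algorithm~\ref{alg:relaxed}, run over Algorithm~\ref{alg:fifo}, is a linearizable, fully replicated $k$-Out-of-Order queue. Every instance costs at most $2d$, and a fast $\Deq$ costs $0$.
\end{theorem}

\begin{proof}
Each instance makes at most one call to the batch queue, and a fast $\Deq$ makes none, so Theorem~\ref{thm:fifo} gives the costs. Lemma~\ref{lem:buffers} gives linearizability. Each instance writes an operation or a notice when it is invoked, so by Lemma~\ref{lem:progress} every process applies it to $L$ within $2d$.
\end{proof}

\subsection{Complexity}

A slow $\Deq$ that obtains $b'\ge1$ values makes the next $b'-1$ $\Deq$ instances at its process fast. It remains to see when batches are full.

\begin{lemma}\label{lem:full}
If $|U|>n(b-1)$ just before each slow $\Deq$ in $\pi$, then at most $\lceil m_i/b\rceil$ of the first $m_i$ $\Deq$ instances at $p_i$ are slow.
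\end{lemma}

\begin{proof}
Just before a slow $\Deq$, the invoker's buffer is empty and the others hold at most $(n-1)(b-1)$ values. By \eqref{eq:inv}, $|Q|>b-1$, so the $\Take$ obtains $b$ values. The slow instances at $p_i$ are thus those numbered $1,\,b+1,\,2b+1,\dots$.
\end{proof}

\begin{theorem}\label{thm:cost}
Let $k\ge n$, and take $b=\ell=\lfloor k/n\rfloor$ in Theorem~\ref{thm:relaxed}. In a heavily-loaded run with $m$ $\Deq$ instances, $m_i$ of them at $p_i$, their total cost is at most
\[
  2d\sum_{i=0}^{n-1}\left\lceil\frac{m_i}{\ell}\right\rceil\;\le\;\left(\frac{m-n}{\ell}+n\right)2d .
\]
\end{theorem}

\begin{proof}
Let $\op$ be a slow $\Deq$, let $\rho$ be the prefix of $\pi$ before it, and evaluate $E$ and $D$ at its point, where $\op$ is pending. The prefix $\rho$ contains every instance that has returned and no instance that has yet to be invoked. At most $n-1$ instances other than $\op$ are pending. Each of them lowers the surplus of $\Enq$ over $\Deq$ instances in $\rho$ by at most one relative to $E-D$. Therefore
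\[
  |U|\;\ge\;E-D-(n-1)\;\ge\;k-n+1\;>\;n(\ell-1).
\]
Lemma~\ref{lem:full} gives the first bound, and $\lceil m_i/\ell\rceil\le(m_i-1)/\ell+1$ gives the second.
\end{proof}

Theorems~\ref{thm:relaxed} and~\ref{thm:cost} complete the proof of the main result.

If the load is measured in $\pi$ itself, we can take $b=\ell+1$. Suppose that every prefix of $\pi$ ending in a $\Deq$ has at least $k$ more $\Enq$ than $\Deq$ instances. Then $|U|\ge k+1>n\ell$ just before each $\Deq$, and Lemma~\ref{lem:full} allows at most $\lceil m_i/(\ell+1)\rceil$ slow instances at $p_i$.

\subsection{The Original Algorithm}\label{sec:original}

We finally apply Lemmas~\ref{lem:buffers} and~\ref{lem:full} to Algorithm~3 of \cite{BHBT25}. We read its pseudocode as the accompanying text intends: each process executes each $\Deq$ once, using that instance's own timestamp, invoker, and value. Channels are now FIFO, and the rules are as follows.

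\begin{itemize}
\item Each process has a vector clock, which never decreases in lexicographic order. An invocation increases the clock and broadcasts a request, with the new clock value as its unique timestamp $\ts$. A recipient raises its clock to at least $\ts$ and acknowledges.
\item The recipient of an $\Enq$ request stores the value with its timestamp. The invoker returns after $n$ acknowledgments.
\item Acknowledgments of a $\Deq$ are broadcast, and a process \emph{knows} the instance once it receives the request or an acknowledgment. It executes known instances in timestamp order, executing $\op$ when every $p_j$ is \emph{marked} for it. A mark for $p_j$ comes from a known $\Deq$ with timestamp at least $\ts(\op)$ that $p_j$ invoked or for which $p_j$'s acknowledgment has arrived. The $n$ acknowledgments of $\op$ itself suffice.
\item Executing a slow $\op$ removes the oldest unlabeled value with timestamp below $\ts(\op)$. The invoker returns this value, or $\bot$ if there is none. Then the $\ell$ oldest unlabeled values, or as many as exist, are labeled for the invoker.
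\item A $\Deq$ is fast if its invoker holds a value labeled for itself. It removes and returns the oldest such value at once. The other processes delete that value when they execute the instance.
\end{itemize}

The labeling step has no timestamp bound, and this is an error. Let $n=k=3$, and let $p_0$ invoke $\Deq$ on the empty queue, with $p_2$'s acknowledgment to $p_0$ delayed. Process $p_1$ receives all three acknowledgments, executes the instance, and labels nothing. It then invokes $\Enq(x)$, and the request reaches $p_0$ before the delayed acknowledgment. When $p_0$ executes its $\Deq$, it returns $\bot$ but labels $x$ for itself. Next, $p_1$ performs a slow $\Deq$ and returns $x$, which is unlabeled in its replica. Finally, $p_0$ performs a fast $\Deq$ and returns $x$ again.

The \emph{corrected algorithm} labels only values with timestamp below $\ts(\op)$.

\begin{proposition}
The corrected algorithm is a linearizable $k$-Out-of-Order queue in which every instance costs at most $2d$. For $k\ge n$, it meets the bound of Theorem~\ref{thm:cost} whenever, in the linearization $\pi$ given below, every prefix ending in a $\Deq$ has at least $k$ more $\Enq$ than $\Deq$ instances.
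\end{proposition}

\begin{proof}
All acknowledgments of an instance arrive within $2d$, which bounds the cost.

Suppose $p_i$ executes $\op$, and let $\op'$ be an instance at $p_j$ with a smaller timestamp. We claim that $p_i$ has already stored or knows $\op'$. The mark for $p_j$ stems from a message $M$ that $p_j$ broadcast with its clock at least $\ts(\op)$, hence after the request for $\op'$. If $p_i$ has received $M$, the claim follows from FIFO order. Otherwise $M$ is a request, and $p_i$ has received an acknowledgment of it from some $p_h$. If $\op'$ is an $\Enq$, it returned before $M$ was sent, so $p_i$ has stored it. If $\op'$ is a $\Deq$, then by FIFO order $p_h$ acknowledged it before $M$, and that acknowledgment has reached $p_i$.

So every process executes all $\Deq$ instances in timestamp order, each after storing all values with smaller timestamps. Consider a batch queue that receives the $\Enq$ and slow $\Deq$ instances in timestamp order, the latter as $\Take(\ell+1)$. By induction along this order, when a process executes $\op$, its unlabeled values with timestamps below $\ts(\op)$ are the state of this batch queue just before $\ts(\op)$. Indeed, a slow instance removes or labels the first $\ell+1$ of them (or all, if there are fewer), and a fast instance deletes only a value labeled by an earlier slow one. The responses are thus those of Algorithm~\ref{alg:relaxed} with $b=\ell+1$, where $B$ consists of the values that a process has labeled for itself.

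Give each $\Enq$ or slow $\Deq$ $\op$ as its point the first event after which all $n$ clocks are at least $\ts(\op)$. This is not before the invocation, since until then the invoker's clock is smaller. It is not after the response, which needs an acknowledgment or mark from every process. Points are nondecreasing in the timestamp, so with ties broken by timestamp they linearize the batch queue. Construction~\ref{con:relaxed} now defines $\pi$, and Lemma~\ref{lem:buffers} shows that it is legal. Under the load hypothesis, $|U|\ge k+1>n\ell$ before each $\Deq$, and Lemma~\ref{lem:full} gives the cost bound.
\end{proof}

\section{Conclusion}

In a failure-free asynchronous system, an efficient $k$-Out-of-Order queue is a replicated FIFO queue with a buffer at each process. The FIFO queue accounts for the worst-case cost of $2d$, and the buffers account for the relaxation and the amortized cost. Algorithm~\ref{alg:fifo} waits for every process, so it tolerates no crash. Lemma~\ref{lem:buffers}, however, does not depend on how the batch queue is built, which may make it useful in models with failures.

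\begin{thebibliography}{99}

\bibitem{AKY10}
Y.~Afek, G.~Korland, and E.~Yanovsky.
Quasi-linearizability: Relaxed consistency for improved concurrency.
In \emph{OPODIS}, 2010.

\bibitem{BHBT25}
S.~Baldwin, C.~Hausman, M.~Bakr, and E.~Talmage.
Relaxation for efficient asynchronous queues.
arXiv:2503.02164, 2025.

\bibitem{HKPSS13}
T.~A. Henzinger, C.~M. Kirsch, H.~Payer, A.~Sezgin, and A.~Sokolova.
Quantitative relaxation of concurrent data structures.
In \emph{POPL}, 2013.

\bibitem{HW90}
M.~P. Herlihy and J.~M. Wing.
Linearizability: A correctness condition for concurrent objects.
\emph{ACM Transactions on Programming Languages and Systems}, 12(3):463--492, 1990.

\bibitem{Lamport78}
L.~Lamport.
Time, clocks, and the ordering of events in a distributed system.
\emph{Communications of the ACM}, 21(7):558--565, 1978.

\bibitem{MJM08}
Y.~Mao, F.~P. Junqueira, and K.~Marzullo.
Mencius: Building efficient replicated state machines for WANs.
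In \emph{OSDI}, 2008.

\bibitem{PHG17}
M.~Poke, T.~Hoefler, and C.~W. Glass.
AllConcur: Leaderless concurrent atomic broadcast.
In \emph{HPDC}, 2017. Extended version: arXiv:1608.05866.

\bibitem{TW14}
E.~Talmage and J.~L. Welch.
Improving average performance by relaxing distributed data structures.
In \emph{DISC}, 2014.

\bibitem{WT20}
D.~Wade and E.~Talmage.
Fast and space-efficient queues via relaxation.
In \emph{OPODIS 2020}, LIPIcs 184, article 14.

\bibitem{WSD21}
M.~Williams, P.~Sanders, and R.~Dementiev.
Engineering MultiQueues: Fast relaxed concurrent priority queues.
arXiv:2107.01350, 2021.

\end{thebibliography}

\end{document}
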